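# Following the Policy Gradient in Uniformly Mixing Networks with a Step Size Independent of Network Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a network of $n$ components that tune their own policies, along a single trajectory, to improve a common long-run average reward. The variance of a policy gradient estimate typically grows linearly in $n$, and step sizes are usually reduced to match. We show that this reduction can be avoided. Suppose that the policies are smooth, with at most $N$ parameters per component, and that expected rewards forget the initial state on a time scale $\tau$, even under time-varying policies. We give a protocol whose performance follows that of the gradient ODE over any fixed horizon. Its step size depends on $N$, $\tau$, the horizon and the accuracy, but not on $n$. It needs no model and no locality of interactions. Each update uses one reward bit, although the time needed to spread that bit does depend on the network.

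More generally, the protocol reproduces the performance of any first-order method with preset linear updates, run with slightly inexact gradients, at a polynomial cost that is free of $n$. The components achieve this by making their exploration noise negatively correlated in time. If the outcome must instead be a stationary memoryless local policy, then order $\sqrt n$ updates suffice, and we give an example in which order $\sqrt n$ observations are necessary for every algorithm.

## 1 Introduction

Moallemi and Van Roy [9] proposed policy gradient methods as a way to design optimization protocols for networks of simple devices. For a fixed network, they proved that their protocol approximates a gradient ODE as the step size tends to zero. They left open whether adaptation can be fast enough to be useful, and identified two obstacles: the variance of the gradient estimates, and the speed of the ODE itself. This paper concerns the first. How small must the step size be in a large network?

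The usual answer is of order $1/n$, since one scalar reward is being used to estimate $n$ partial derivatives. Our main contribution is a protocol for which the answer does not involve $n$. We assume smooth policies and a mixing condition that is uniform over time-varying policies, and our bounds depend on the mixing time. The interactions are otherwise arbitrary, and the state may be hidden.

The protocol does not estimate the gradient accurately. Instead, we show that its parameter vector is the sum of two terms. One is a *shadow iterate*, which runs the intended gradient method on the original objective with a variance that is free of $n$. The other is large, but it is exactly Gaussian, with a variance known to every component. The components remove this much variance from the low-frequency part of their exploration noise. The network then earns nearly the reward of the shadow iterate, although no component knows where that iterate is.

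The resulting controllers have a small amount of memory. Our second contribution is the price of giving it up. For stationary memoryless local policies, with the other parameters fixed, the worst-case number of updates needed to keep up with the ODE is of order exactly $\sqrt n$.

## 2 A General Formulation

A network has components $1,\dots,n$ and a finite state space. In state $w$, component $i$ observes $o_i(w)$ and takes an action $a_i$ from a finite set. It receives a reward $r_i(w,a)\in[-1,1]$, and the state moves to $w'$ with probability $P(w,a,w')$. The network reward is $r=\frac1n\sum_i r_i$. The components know neither $P$ nor the reward functions.

A *rule* for component $i$ assigns a distribution over actions to each observation. A *joint rule* has one rule per component, and draws the actions independently given the state. Component $i$ has a family of policies $\pi^i_{\theta_i}(a_i\mid o_i)$, where $\theta_i\in\mathbb R^{N_i}$ and $N_i\le N$. We write $\theta\in\mathbb R^d$ for the full parameter vector and place its initial value at the origin. The event-driven actions of [9] are covered by storing the current action in the state and ignoring $a_i$ between events.

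We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|=(\mathbb E|X|^2)^{1/2}$ for a random vector $X$. The letter $C$ denotes absolute constants.

Call a rule for component $i$ *admissible* if it is pointwise at least $\frac12\pi^i_y$ for some $y$. Call a joint rule admissible if each of its rules is.

**Assumption 1.** *There is a $\tau\ge1$ with the following property. For every $h\ge 1$ and every sequence of admissible joint rules, changing the initial state changes the expected value of $r$ at the $h$th step by at most $\varphi(h)=4\cdot2^{-h/\tau}$.*

It follows that the stationary policy $\pi_\theta$ has a long-run average reward $\lambda(\theta)$ that does not depend on the initial state.

**Assumption 2.** *Each probability $\pi^i_{\theta_i}(a_i\mid o_i)$ is twice continuously differentiable in $\theta_i$, with $|\nabla\pi^i|\le\pi^i$ and $\|\nabla^2\pi^i\|_{\rm op}\le\pi^i$.*

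Other uniform constants in these bounds can be removed by rescaling $\theta$. Softmax policies with bounded features are an example. Lemma 2 in the appendix shows that $\nabla\lambda$ is Lipschitz, so there is a unique solution to the ODE

$$\dot\theta^*(t)=\nabla\lambda(\theta^*(t)),\qquad\theta^*(0)=0. \tag{1}$$

The protocol of [9] follows (1) using the likelihood ratio estimators of [2, 8]. The growth of their variance with the size of the system, and the resulting slowdown, are studied in [7, 16]. Published ways of removing the dependence on $n$ use additional structure. Qu, Lin, Wierman and Li [13] use local interactions whose influence decays with distance. Yang and Liu [17] use an analytical model of the system. Cen, Chen and Chi [4] obtain iteration counts free of $n$ in static common-interest games, given exact expected payoffs. Yue, Yang, Fang and Lin [18] replace the dimension in zeroth-order optimization by spectral quantities such as the trace norm of the Hessian. Lemma 1 bounds that norm by order $\sqrt n$ for finite-horizon rewards, which suggests the upper half of our square-root law.

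The closest earlier idea is that of Pillai, Stuart and Thiéry [12]. They obtain a noisy gradient flow in Hilbert space from function values, using Metropolis proposals that preserve a Gaussian reference measure. We borrow the principle of preserving a Gaussian law. Their theorem concerns a trace-class covariance and exact function values, and its limit is a diffusion. Here the noise is isotropic, the feedback is one bit from a running Markov system, and the target is (1) itself. Hoy, Wang and Pan [6] describe evolution strategies on linear and quadratic landscapes as a gradient term plus a random walk. Theorem 1 gives a decomposition of this kind for every system satisfying Assumptions 1 and 2, and neutralizes the random walk.

## 3 A General Framework for Protocols

Fix a block length $H$ and an exploration scale $\rho$ with $\rho\sqrt N\le\frac12$. Put

$$s^2=\rho^2/H,\qquad c=2\rho^2N .$$

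Components will explore by adding Gaussian noise to their parameters, as in Gaussian smoothing methods [11]. This changes each policy slightly, and the changes can add up over the network. We cancel them at the origin. Let $\pi^{i,\rho}_y=\mathbb E\,\pi^i_{y+\rho\xi}$, where $\xi$ is standard Gaussian, and define

$$\kappa^i_y=(1-c)\,\pi^i_y+\pi^i_0-(1-c)\,\pi^{i,\rho}_0 . \tag{2}$$

Lemma 3 shows that $\kappa^i_y$ is an admissible rule. Its last two terms are fixed and involve only the component's own policy.

For $0\le\sigma^2\le s^2/4$, define the *controller* $(\theta,\sigma)$ as follows. Time is divided into blocks of $H$ steps. At each step, let $h$ be the number of earlier steps in the current block and the preceding block, if there is one. Let $z_i$ be the sum of the noise vectors that component $i$ drew at those steps. The component independently draws

$$u_i\sim\mathcal N\!\left(-\frac{\sigma^2z_i}{\rho^2-h\sigma^2},\ \ \rho^2\,\frac{\rho^2-(h+1)\sigma^2}{\rho^2-h\sigma^2}\,I\right) \tag{3}$$

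and acts according to $\kappa^i_{\theta_i+u_i}$. This requires only two running sums. The purpose of (3) is that, in each coordinate, any $H$ consecutive draws have covariance $\rho^2I-\sigma^2\mathbf 1\mathbf 1^\top$. Adding a constant Gaussian error of variance $\sigma^2$ would turn them into white noise.

Learning proceeds in rounds $k=0,1,\dots$, each of at least $H$ steps. The state is never reset. In round $k$, the network runs the controller $(\theta(k),\sigma_k)$ with fresh noise. Let $\bar u_i(k)$ be the average of the first $H$ draws of component $i$.

In this section, we suppose that all components learn the same sign $b(k)\in\{-1,1\}$ at the end of the round. Its conditional mean, given the history through step $H$ of the round, is the reward $r$ at that step. Section 5 shows how to provide such a sign. With $s_k^2=s^2-\sigma_k^2$, the updates are

$$\chi_i(k)=\frac{b(k)\,\bar u_i(k)}{s_k^2},\qquad \theta_i(k)=\sum_{j<k}\gamma_{kj}\,\chi_i(j),\qquad \sigma_k^2=\sum_{j<k}\frac{\gamma_{kj}^2}{s_j^2}. \tag{4}$$

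The weights $\gamma_{kj}$ are deterministic. Gradient ascent with step size $\epsilon$ is the case $\gamma_{kj}=\epsilon$.

Let $J(k)$ be the expected reward of the controller $(\theta(k),\sigma_k)$ at step $t\ge H$, when it is started in state $w$. We suppress $t$ and $w$, because all our error bounds hold with a supremum over both inside the expectation. They therefore describe both the reward earned during round $k$ from step $H$ on, and the long-run reward if learning stops there.

The following result is proved in the appendix.

**Theorem 1.** *There are absolute constants $C_0,C_1$ for which the following holds. Suppose Assumptions 1 and 2, and let $T\ge1$ and $\delta\in(0,1)$. Set*

$$H=\Big\lceil C_0\,\tau\log\frac{2N\tau}{\delta}\Big\rceil,\qquad \rho=\frac{\delta}{C_0\sqrt N\,H^{3/2}\,T},\qquad V=\frac{\delta^6}{C_1N^3H^{11}T^6}. \tag{5}$$

*Suppose that $\sum_j|\gamma_{kj}|\le T$ and $\sum_j\gamma_{kj}^2\le V$ for all $k\le K$. Then $\sigma_k^2\le s^2/4$ for all $k\le K$. On an enlarged probability space, there are a filtration $(\mathcal F_k)$ and $\mathcal F_{k+1}$-measurable vectors $g(k)$ such that the shadow iterates*

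$$\bar\theta(k)=\sum_{j<k}\gamma_{kj}\,g(j)$$

*satisfy, for all $k\le K$:*

1. $\big\|\mathbb E[g(k)\mid\mathcal F_k]-\nabla\lambda(\bar\theta(k))\big\|\le\delta$.
2. $\mathbb E\big[|g(k)|^2\mid\mathcal F_k\big]\le 2/s^2\le\delta^2/V$.
3. $\big\|J(k)-\lambda(\bar\theta(k))\big\|\le\delta$.
4. *If in addition $\sum_j\gamma_{kj}^2\le V/\sqrt n$, then $\big\|\lambda(\theta(k))-\lambda(\bar\theta(k))\big\|\le\delta$.*

The estimate that the network actually uses has $\mathbb E|\chi(k)|^2=d/s_k^2$. The estimate that determines its performance has second moment at most $2/s^2$, whatever the value of $d$.

The theorem also applies to accelerated methods. Consider a method that makes $K_0$ gradient calls, each at a preset linear combination of earlier gradients whose coefficients have absolute sum at most $T$. The heavy ball method and Nesterov's method, with preset coefficients, have this form. Replace each call by the average of $M=\lceil T^2/V\rceil$ rounds at the same point. The resulting weights satisfy the hypotheses. By parts 1 and 2, the shadow iterates then execute the method on $\lambda$ with gradient errors of root mean square at most $2\delta$. By part 3, the network earns their reward to within $\delta$. This takes $K_0M$ rounds, a number that does not involve $n$.

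## 4 Example: A Shared Channel

This example is built to show what is lost when the noise (3) is not available.

### 4.1 System Description

There are $n$ transmitters, and each emits a polarity $a_i\in\{-1,1\}$ in every slot. A receiver hears $\langle q,a\rangle$, where $q\in\{-1,1\}^n$ is an unknown vector of channel signs. The state $w$ is the pattern sent in the previous slot, and its initial value is fixed. A slot succeeds if the received signal is positive and the pattern is not too close to its predecessor:

$$\langle q,a\rangle>0\qquad\text{and}\qquad\langle a,w\rangle\le3\sqrt n .$$

Every transmitter receives reward $1$ for a success and $-1$ otherwise. All pairs of transmitters can communicate in every slot.

### 4.2 Control Policies and Objective

The observations $o_i$ are constant, so a stationary joint rule is a product distribution on $\{-1,1\}^n$. We use the policies $\pi^i_{\theta_i}(a_i)=1/(1+e^{-a_i\theta_i})$ and maximize the long-run average reward. Assumption 2 holds with $N=1$. The initial state has no effect after the first slot, so Assumption 1 holds with $\tau=1$ for every $n$.

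## 5 Distributed Optimization Protocol

It remains to deliver the sign $b(k)$. As in [9], communication may depend on what the network is doing. At each step, the pair $(w,a)$ determines a set of directed *contacts*, and one scalar can be sent along each. We assume that the components share a clock.

**Assumption 3.** *There is an integer $D$ with the following property. From any state, under any sequence of admissible joint rules, a message that starts at any one component and is forwarded at every contact reaches all components within $D$ steps with probability at least $1/2$.*

Assumptions 1 and 3 hold for some finite $\tau$ and $D$ if the chain is ergodic, the action probabilities are bounded away from zero, and the contacts that occur form a strongly connected graph. Indeed, every admissible joint rule then gives every joint action a probability that is bounded below.

We use the familiar device of flooding an extreme random value; see, for example, [10]. A round lasts $H+mD$ steps. At step $H$, component $i$ draws a sign $b_i$ with mean $r_i$ and an independent uniform ticket $U_i\in(0,1)$, and stores $b_iU_i$. At each later contact in the round, it sends its stored value. It keeps whichever value it has seen with the largest absolute value. At the end of the round, it uses the sign of that value as $b(k)$ and updates

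$$\theta_i(k+1)=\theta_i(k)+\epsilon\,\chi_i(k),\qquad \sigma_{k+1}^2=\sigma_k^2+\epsilon^2/s_k^2 . \tag{6}$$

The largest ticket belongs to a uniformly random component, so its sign has mean $r$. Each component stores a constant number of vectors of its own dimension, in addition to the fixed correction in (2).

**Theorem 2.** *Suppose Assumptions 1–3, and let $\eta\in(0,1)$. Run (6) for $K$ rounds with $m=\lceil\log_2(8K/\eta)\rceil$.*

*(a) For every $T\ge1$, there are $H$, $\rho$ and $\epsilon_0>0$, depending only on $(N,\tau,T,\eta)$, such that for every $0<\epsilon\le\epsilon_0$ and $K=\lfloor T/\epsilon\rfloor$,*

$$\max_{k\le K}\ \mathbb E\,\big|J(k)-\lambda(\theta^*(k\epsilon))\big|\le\eta .$$

*(b) If also $\epsilon\le\epsilon_0/\sqrt n$, the same bound holds with $\lambda(\theta(k))$ in place of $J(k)$.*

*(c) There are $H$, $\rho$, $\epsilon$ and $K$, depending only on $(N,\tau,\eta)$ and with $K$ polynomial in $(N,\tau,1/\eta)$, for which there are random points $\bar\theta(k)$ on an enlarged probability space with*

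$$\frac1K\sum_{k<K}\mathbb E\,|\nabla\lambda(\bar\theta(k))|^2\le\eta^2,\qquad \max_{k<K}\ \mathbb E\,\big|J(k)-\lambda(\bar\theta(k))\big|\le\eta .$$

Part (a) is a counterpart, uniform in $n$, of the ODE theorem of [9]. Our value of $\epsilon_0$ is exponentially small in $T$, because we compare with one specified trajectory through Gronwall's inequality. Theorem 1 and part (c) have no such loss.

For instance, suppose that $\sup\lambda-\lambda(\theta)\le\mu|\nabla\lambda(\theta)|$ for all $\theta$. Then part (c) shows that the controller from a uniformly random round has expected reward at least $\sup\lambda-(\mu+1)\eta$. Under gradient domination, a guarantee free of $n$ is therefore possible without the analytical model used in [17].

### 5.1 Relation to the Example

Part (b) allows the network to discard the exploration noise and keep the ordinary policy $\pi_{\theta(k)}$, at a cost of order $\sqrt n$ rounds. This order cannot be improved.

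**Theorem 3.** *Consider the system of Section 4, with $n$ larger than an absolute constant.*

*(a) For every $q$, the solution of (1) satisfies $\lambda(\theta^*(10))\ge2/3$.*

*(b) Let $q$ be uniformly random. Consider any algorithm, possibly centralized and randomized, that chooses joint actions for $t$ slots, observes the states and rewards, and then outputs a stationary joint rule. The expected long-run reward of its output is at most $C\sqrt{t+1}\;n^{-1/4}$.*

In this example one step of flooding always succeeds, so rounds of $H+1$ steps suffice. By Theorems 2 and 3, our controllers reach expected reward $1/2$ after a number of slots that is bounded uniformly in $n$. Reaching the same reward with a stationary joint rule takes $\Theta(\sqrt n)$ slots. The lower bound applies to the protocol of [9] and to its centralized counterpart, with any baseline or variance reduction computed from the observed data.

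## 6 Remarks and Further Issues

Under our assumptions, the number of updates needed per unit of ODE time need not grow with the number of components. The size of the network can still enter in three ways. The mixing time $\tau$ may grow with $n$. The flooding time $D$ is at least the diameter of the contact graph, if messages move one hop per step. Finally, the ODE may itself be slow. If each partial derivative of $\lambda$ is of order $1/n$, a constant improvement takes ODE time of order $n$. Our bounds are informative when a useful improvement lies within a moderate ODE time of the starting point.

There is no conflict with dimension-dependent lower bounds for optimization from function values, such as [5]. Those bounds concern algorithms that output a good parameter vector. The shadow iterate exists only in the analysis, and the output here is a controller.

We have not optimized the exponents in (5), and they are too large to guide an implementation. It would be useful to find the right dependence on $\tau$, $T$ and $\delta$, and to remove the common clock. We also leave open whether the unmodified protocol of [9] attains the order $\sqrt n$.

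## Appendix: Proofs

Write $G_vf(x)=\mathbb Ef(x+\sqrt v\,Z)$, where $Z$ is standard Gaussian. We use the following standard facts. For the first two, see [3].

* **Gaussian Poincaré and concentration inequalities.** For smooth vector-valued $f$, we have $\mathbb E|f(Z)-\mathbb Ef(Z)|^2\le\mathbb E\|Df(Z)\|_F^2$. For real $A$-Lipschitz $f$ and $x\ge0$, we have $\Pr\{f(Z)>\mathbb Ef(Z)+Ax\}\le e^{-x^2/2}$.
* **Change of measure.** For probability measures $\nu$ and $\nu_0$, we have $\int f\,d\nu\le \mathrm{KL}(\nu\|\nu_0)+\log\int e^f\,d\nu_0$.
* **Talagrand's inequality [14].** For any law $\nu$ on $\mathbb R^d$, an optimal coupling of $Y\sim\nu$ with a standard Gaussian $\zeta$ has $\mathbb E|Y-\zeta|^2\le2\,\mathrm{KL}(\nu\|\mathcal N(0,I))$. Optimal couplings can be chosen measurably in $\nu$ [15, Corollary 5.22].

Taylor's formula also gives the following implication for functions on $\mathbb R^d$:

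$$\sup|f|\le a,\quad\sup\|\nabla^2f\|_{\rm op}\le B\quad\Longrightarrow\quad\sup|\nabla f|\le2\sqrt{aB}. \tag{7}$$

### A.1 Smoothness

**Lemma 1.** *Run the system for $h$ steps from a fixed state. Suppose that at each step component $i$ uses a rule, possibly depending on the step, that is a function of $y_i$ satisfying the conditions of Assumption 2. Let $f(y)$ be the expectation of a function of the path that is bounded by $1$ in absolute value. Then*

$$|\nabla f|\le\sqrt h,\qquad\|\nabla^2f\|_F\le4h\sqrt N .$$

*Proof.* The bound $|\nabla p|\le p$ on a probability $p$ gives $p_y\le e^{|y-y'|}p_{y'}$. In particular, supports do not depend on $y$.

Number the $nh$ action draws by $l$, in order of time and then of component. Let $p$ be the probability of the $l$th action drawn, and set $\psi_l=\nabla p/p$ and $B_l=\nabla^2p/p$. These are supported on the coordinates of the acting component $i$. They have conditional mean zero given everything before the draw, and they satisfy $|\psi_l|\le1$ and $\|B_l\|_F\le\sqrt N$.

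Put $S_l=\psi_1+\dots+\psi_l$. The probability $Q$ of the path satisfies

$$\frac{\nabla Q}{Q}=S_{nh},\qquad\frac{\nabla^2Q}{Q}=\sum_l\big(\psi_lS_{l-1}^\top+S_{l-1}\psi_l^\top+B_l\big).$$

Martingale differences are orthogonal, so $\mathbb E\langle v,S_l\rangle^2\le h|v|^2$ for all $v$ and $l$. This proves the first bound.

Now let $M$ be symmetric with $\|M\|_F=1$, and let $M_i$ consist of the rows belonging to component $i$. The terms $2\psi_l^\top MS_{l-1}+\langle M,B_l\rangle$ are martingale differences. Each has second moment at most

$$8\,\mathbb E|M_iS_{l-1}|^2+2N\|M_i\|_F^2\le(8h+2N)\|M_i\|_F^2 .$$

These second moments sum to at most $h(8h+2N)\le16h^2N$. By Cauchy–Schwarz, $|\langle M,\nabla^2f\rangle|\le4h\sqrt N$. ∎

Let $R_h(w,\theta)$ be the expected reward at step $h$ under $\pi_\theta$, starting from $w$. Fix a state $w^\circ$ and put $\lambda_h=R_h(w^\circ,\cdot)$. Define

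$$\omega(h)=2\big(8h\sqrt N\,\varphi(h)\big)^{1/2},\qquad e_H=\sum_{h\ge H}\big(\varphi(h)+\omega(h)\big).$$

Summing the series gives

$$e_H\le CN^{1/4}\tau^{3/2}\,2^{-H/(4\tau)}. \tag{8}$$

**Lemma 2.** *The function $\lambda$ is differentiable, and $\nabla\lambda$ is $L$-Lipschitz with $L=C\sqrt N\tau^2$. Moreover, $|\lambda-\lambda_H|\le e_H$ and $|\nabla\lambda-\nabla\lambda_H|\le e_H$.*

*Proof.* By Assumption 1, $|R_h(w,\cdot)-R_h(w',\cdot)|\le\varphi(h)$. By Lemma 1 and (7), the gradient of this difference has norm at most $\omega(h)$. Writing $\pi_\theta(a\mid w)$ for the joint rule, we have

$$R_{h+1}(w,\theta)=\sum_{a,w'}\pi_\theta(a\mid w)\,P(w,a,w')\,R_h(w',\theta).$$

Let $\partial$ be the derivative in a unit direction. Both $\partial\pi_\theta$ and $\partial^2\pi_\theta$ sum to zero over $a$. Lemma 1 with $h=1$ gives $\sum_a|\partial\pi_\theta|\le1$ and $\sum_a|\partial^2\pi_\theta|\le4\sqrt N$. The recursion and its derivatives therefore give

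$$|\lambda_{h+1}-\lambda_h|\le\varphi(h),\qquad|\partial\lambda_{h+1}-\partial\lambda_h|\le\varphi(h)+\omega(h),$$

$$\sup|\partial^2R_{h+1}|\le\sup|\partial^2R_h|+4\sqrt N\varphi(h)+2\omega(h).$$

The first line shows that $\lambda_h\to\lambda$ uniformly, together with the gradients, at the stated rate. The second line, with $\sup|\partial^2R_1|\le4\sqrt N$, bounds all the Hessians in operator norm by $C\sqrt N\tau^2$. ∎

### A.2 The Corrected Rules

Let $\tilde\pi^i_{\theta_i}=\mathbb E\,\kappa^i_{\theta_i+\rho\xi}$. Let $\tilde\lambda(\theta)$ be the expected reward at step $H$ under the stationary joint rule $\tilde\pi_\theta$, starting from $w^\circ$.

**Lemma 3.** *The function $\kappa^i_y$ is an admissible rule, and it satisfies the conditions of Assumption 2. For every $\theta$,*

$$|\tilde\lambda(\theta)-\lambda_H(\theta)|+|\nabla\tilde\lambda(\theta)-\nabla\lambda_H(\theta)|\le C\rho\sqrt N\,H\,(1+|\theta|).$$

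*Proof.* We first consider one component and one observation, and drop them from the notation. Since $\rho\sqrt N\le\frac12$, the Gaussian bound for the moment generating function of a Lipschitz function gives

$$\mathbb Ee^{2\rho|\xi|}\le e^{2\rho\sqrt N+2\rho^2}\le e^{3/2}.$$

Also $\mathbb E|\xi|^4\le3N^2$ and $\|\nabla^2\pi_{y+x}\|_{\rm op}\le e^{|x|}\pi_y$. Taylor's formula and Cauchy–Schwarz now give

$$|\pi^\rho_y-\pi_y|\le\tfrac12\rho^2\,\mathbb E\big[|\xi|^2e^{\rho|\xi|}\big]\pi_y\le c\,\pi_y,$$

$$|\nabla\pi^\rho_y-\nabla\pi_y|\le\rho\,\mathbb E\big[|\xi|e^{\rho|\xi|}\big]\pi_y\le2\sqrt c\,\pi_y .$$

Hence $\pi_0-(1-c)\pi^\rho_0\ge0$. Since $c\le\frac12$ and $\kappa_y$ sums to one, the claims about $\kappa_y$ follow.

Put $\Delta_y=\tilde\pi_y-\pi_y$. By (2) and the two estimates above,

$$\Delta_0=0,\qquad|\nabla\Delta_y|\le3\sqrt c\,\pi_y,\qquad\tilde\pi_y\ge(1-c)^2\pi_y .$$

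For $t\in(0,1]$, let $p^t_y=\pi_y+t\Delta_y$. This is a convex combination of $\pi_y$ and $\tilde\pi_y$, so $p^t_y\ge\pi_y/4$ and $|\nabla p^t_y|\le p^t_y$. We claim that

$$\sum_a\frac{\Delta_y(a)^2}{p^t_y(a)}\le\frac{Cc\,|y|^2}{t}, \tag{9}$$

where the sum is over the common support.

If $|y|\le1$, integrating $\nabla\Delta$ from $0$ to $y$ gives $|\Delta_y|\le3e\sqrt c\,|y|\,\pi_y$, which implies (9). Suppose that $|y|>1$. Since $\Delta_y\ge-2c\pi_y$, the actions with $\Delta_y<0$ contribute at most $16c^2$. The positive part of $\Delta_y$ has total mass at most $2c$, and $p^t_y\ge t\Delta_y$. The remaining actions therefore contribute at most $2c/t$. This proves (9).

Now let every component use $p^t_{\theta_i}$ for $H$ steps, and let $Q$ be the probability of the path. Let $\partial$ be the derivative in a unit direction of $\theta$. For the $l$th action drawn, put

$$\alpha_l=\Delta/p^t,\qquad\beta_l=\partial p^t/p^t,\qquad\nu_l=\partial\Delta/p^t .$$

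These are three martingale difference sequences, and

$$\mathbb E\sum_l\alpha_l^2\le\frac{CcH|\theta|^2}{t},\qquad\mathbb E\sum_l\beta_l^2\le H,\qquad\mathbb E\sum_l\nu_l^2\le36cH .$$

Furthermore,

$$\frac{\partial_tQ}{Q}=\sum_l\alpha_l,\qquad\frac{\partial_t\partial Q}{Q}=\Big(\sum_l\alpha_l\Big)\Big(\sum_l\beta_l\Big)-\sum_l\alpha_l\beta_l+\sum_l\nu_l .$$

By Cauchy–Schwarz, both expressions have expected absolute value at most $CH\sqrt{c/t}\,(1+|\theta|)$. The reward is bounded by $1$, so integrating over $t\in(0,1]$ proves the lemma. ∎

### A.3 A Fixed Gaussian Error

The next lemma says that one fixed Gaussian error acts like fresh noise, even at a point chosen with knowledge of the error. The proof uses the PAC-Bayesian method of obtaining uniform bounds by Gaussian perturbation; see [1].

**Lemma 4.** *Let $f:\mathbb R^d\to\mathbb R^p$ be bounded and continuously differentiable, with $\|Df\|_F\le A$. Let $Z$ be standard Gaussian, and let $X$ be a square-integrable random vector that may depend on $Z$ in any way. For $v>0$ and $\sigma\ge0$,*

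$$\big\|G_vf(X+\sigma Z)-G_{v+\sigma^2}f(X)\big\|^2\le8\sigma^2A^2\Big(1+\frac{\|X\|^2}{2v}\Big).$$

*Proof.* We may assume that $\sigma A>0$. Define

$$E(y,z)=\frac{|f(y+\sigma z)-G_{\sigma^2}f(y)|}{\sigma A}.$$

For fixed $y$, this is $1$-Lipschitz in $z$, and the Poincaré inequality gives $\mathbb E\,E(y,Z)\le1$. Thus $W=(E(y,Z)-1)_+$ satisfies $\Pr\{W^2>x\}\le e^{-x/2}$, and so

$$\mathbb E\,e^{E(y,Z)^2/8}\le e^{1/4}\,\mathbb E\,e^{W^2/4}\le2e^{1/4}<e .$$

Let $\mathcal M(z)$ be the integral of $e^{E(y,z)^2/8}$ over $y\sim\mathcal N(0,vI)$. By Fubini's theorem and Jensen's inequality, $\mathbb E\log\mathcal M(Z)\le1$.

For every $x$ and $z$, Jensen's inequality and the change of measure inequality give

$$\frac{|G_vf(x+\sigma z)-G_{v+\sigma^2}f(x)|^2}{8\sigma^2A^2}\le\mathbb E_{y\sim\mathcal N(x,vI)}\frac{E(y,z)^2}{8}\le\frac{|x|^2}{2v}+\log\mathcal M(z).$$

Substitute $(X,Z)$ for $(x,z)$ and take expectations. ∎

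### A.4 Proof of Theorem 1

**Constants.** Choose $C_0$ so large that $H\ge\tau$, that $e_H\le\delta/10$ by (8), and that the bound of Lemma 3 is at most $\delta/10$ when $1+|\theta|$ is replaced by $3T\sqrt H$. We also take $C_0\ge8$. From (5),

$$s=\frac{\delta}{C_0\sqrt N H^2T},\qquad\frac{\sqrt V}{s^2}=\frac{C_0^2}{\sqrt{C_1}}\cdot\frac{\delta}{\sqrt N\,H^{3/2}\,T}. \tag{10}$$

We take $C_1$ sufficiently large in terms of $C_0$. In particular, since $L\le C\sqrt NH^2$, we can arrange that

$$V\le\tfrac3{16}s^4,\qquad2(1+L)V/s^2\le\delta^2 . \tag{11}$$

Induction in (4) then gives

$$\sigma_k^2\le\frac4{3s^2}\sum_j\gamma_{kj}^2\le\frac{s^2}4,\qquad s_k^2\ge\tfrac34s^2 . \tag{12}$$

**The reward of a controller.** For a centered Gaussian vector with covariance $\rho^2I-\sigma^2\mathbf 1\mathbf 1^\top$, formula (3) is the conditional law of one entry given $h$ others. By induction, each coordinate of the noise has this covariance over any two consecutive blocks. The same holds over any $H$ consecutive steps.

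The average $\bar u$ of $H$ consecutive noise vectors is therefore $\mathcal N(0,(s^2-\sigma^2)I)$. It is independent of the deviations $u(h)-\bar u$, and the law of the deviations does not depend on $\sigma$.

Define $F_w(y)$ as the expected reward at step $H$, starting from $w$, when step $h$ uses the rules $\kappa$ at the parameter $y+u(h)-\bar u$. The expectation includes the deviations. Put $F=F_{w^\circ}$. Conditioning on the deviations and applying Lemma 1, Assumption 1 and (7), we get

$$|\nabla F_w|\le\sqrt H,\qquad\|\nabla^2F_w\|_F\le4H\sqrt N, \tag{13}$$

$$|F_w-F|\le\varphi(H)\le e_H,\qquad|\nabla F_w-\nabla F|\le\omega(H)\le e_H . \tag{14}$$

When $\sigma=0$, the noise is independent across steps, so the actions follow $\tilde\pi_\theta$. Hence

$$G_{s^2}F=\tilde\lambda . \tag{15}$$

To evaluate $J(k)$ at a step $t\ge H$, condition on all the noise. By Assumption 1, replacing the state at step $t-H+1$ by $w^\circ$ changes the expected reward by at most $\varphi(H)$. Averaging over the noise gives, uniformly in $t$ and in the starting state,

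$$\big|J(k)-G_{s_k^2}F(\theta(k))\big|\le e_H . \tag{16}$$

**Splitting the estimate.** We construct vectors $\zeta(k)$ recursively. Let $\mathcal F_k$ be generated by the history before round $k$, the state $w_k$ at the start of that round, and $\zeta(0),\dots,\zeta(k-1)$.

Given $\mathcal F_k$, the vector $\xi=\bar u(k)/s_k$ is standard Gaussian, and

$$\mathbb E[b(k)\mid\mathcal F_k,\xi]=F_{w_k}(\theta(k)+s_k\xi).$$

The vector $b(k)\xi$ equals either $\xi$ or $-\xi$. Its conditional law is therefore at most twice the standard Gaussian law, and has relative entropy at most $\log2$ with respect to it.

By Talagrand's inequality, we can use independent auxiliary randomness to construct $\zeta(k)$ so that it is standard Gaussian given $\mathcal F_k$, and

$$\mathbb E\big[|b(k)\xi-\zeta(k)|^2\mid\mathcal F_k\big]\le2\log2 .$$

Set $g(k)=\chi(k)-\zeta(k)/s_k$. Since $\chi(k)=b(k)\xi/s_k$, part 2 follows from (11) and (12). Since $\zeta(k)$ has conditional mean zero, Gaussian integration by parts gives

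$$\mathbb E[g(k)\mid\mathcal F_k]=G_{s_k^2}\nabla F_{w_k}(\theta(k)). \tag{17}$$

The vectors $\zeta(k)$ are independent standard Gaussians, and the weights are deterministic. Hence

$$\theta(k)=\bar\theta(k)+\sum_{j<k}\frac{\gamma_{kj}}{s_j}\zeta(j)=\bar\theta(k)+\sigma_kZ_k, \tag{18}$$

where $Z_k$ is standard Gaussian. It need not be independent of $\bar\theta(k)$.

By (13), the conditional mean (17) has norm at most $\sqrt H$. Splitting $\bar\theta(k)$ into conditional means and martingale differences gives

$$\|\bar\theta(k)\|\le T\sqrt H+\sqrt{2V}/s\le2T\sqrt H . \tag{19}$$

**Parts 1 and 3.** Apply Lemma 4 to (18), with $v=s_k^2$, first for $f=F$ and then for $f=\nabla F$. By (13), we may take $A=4H\sqrt N$ in both cases. Using (12), (15) and (19), we find that both

$$\big\|G_{s_k^2}F(\theta(k))-\tilde\lambda(\bar\theta(k))\big\|\qquad\text{and}\qquad\big\|G_{s_k^2}\nabla F(\theta(k))-\nabla\tilde\lambda(\bar\theta(k))\big\|$$

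are at most $C\sqrt N H^{3/2}T\sqrt V/s^2$. By (10), this is at most $\delta/10$ when $C_1$ is large.

By Lemma 3 and (19), replacing $\tilde\lambda$ by $\lambda_H$ in either expression costs at most $\delta/10$. By Lemma 2, replacing $\lambda_H$ by $\lambda$ costs at most $\delta/10$. Part 1 now follows from (14) and (17), and part 3 follows from (16).

**Part 4.** By Lemma 1, the Laplacian of $\lambda_H$ is bounded in absolute value by $\sqrt d\cdot4H\sqrt N\le4HN\sqrt n$. The heat equation then gives

$$|G_v\lambda_H-\lambda_H|\le2vHN\sqrt n\qquad\text{for all }v>0. \tag{20}$$

Take $v=s^2/\sqrt n$. The additional hypothesis, with (11) and (12), gives $\sigma_k^2\le4V/(3s^2\sqrt n)\le v$. Apply Lemma 4 to (18) with $f=\lambda_H$ and $A=\sqrt H$. By (19) and (10),

$$\big\|G_v\lambda_H(\theta(k))-G_{v+\sigma_k^2}\lambda_H(\bar\theta(k))\big\|\le\frac{C\sigma_kHT}{\sqrt v}\le\frac{CHT\sqrt V}{s^2}\le\frac\delta{10}.$$

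By (20), removing the two Gaussian averages costs at most $6s^2HN\le\delta/10$. Replacing $\lambda_H$ by $\lambda$ in both terms costs at most $\delta/5$. ∎

### A.5 Proof of Theorem 2

Consider the ideal process in which every component is given the sign of the largest ticket at the end of each round. This is the process of Section 3. The actual and ideal processes agree until some flood fails.

In a given round, condition on the history through step $H$, on the tickets, and on all the exploration noise of the round. The remaining rules are then a fixed admissible sequence. By Assumption 3, the flood fails with probability at most $2^{-m}$. The two processes therefore agree for $K$ rounds with probability at least $1-\eta/8$. Since rewards lie in $[-1,1]$, it suffices to prove the reward bounds for the ideal process with $3\eta/4$ in place of $\eta$.

**Parts (a) and (b).** Apply Theorem 1 with $\gamma_{kj}=\epsilon$, $\epsilon_0=V/T$, and a value of $\delta$ to be chosen. By Lemma 2 and the argument for (7), $|\nabla\lambda|\le2\sqrt L$. Let $x_k=\|\bar\theta(k)-\theta^*(k\epsilon)\|$.

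The accumulated bias is at most $T\delta$. The accumulated martingale has norm at most $\sqrt{2V}/s\le\delta$. The error from discretizing (1) is at most $TL^{3/2}\epsilon\le TL^{3/2}\delta$. Hence

$$x_k\le\epsilon L\sum_{j<k}x_j+(2+L^{3/2})T\delta,\qquad\text{and so}\qquad x_k\le(2+L^{3/2})Te^{LT}\delta .$$

Choose $\delta$, as a function of $(N,\tau,T,\eta)$ only, so that this bound gives $\delta+2\sqrt L\,x_k\le3\eta/4$. Part 3 of Theorem 1 proves (a), and part 4 proves (b).

**Part (c).** Apply Theorem 1 with $\delta=\eta/3$, $T=\delta^{-2}$, $K=\lceil T^2/V\rceil$ and $\epsilon=T/K$. Then $K\le CN^3H^{11}\eta^{-22}$. By Lemma 2 and parts 1 and 2 of Theorem 1,

$$\mathbb E\lambda(\bar\theta(k+1))\ge\mathbb E\lambda(\bar\theta(k))+\frac\epsilon2\,\mathbb E|\nabla\lambda(\bar\theta(k))|^2-\frac{\epsilon\delta^2}2-\frac{L\epsilon^2}{s^2}.$$

Sum over $k$, and use $|\lambda|\le1$, $K\epsilon^2\le V$ and (11). This gives

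$$\frac1K\sum_{k<K}\mathbb E|\nabla\lambda(\bar\theta(k))|^2\le\frac4T+2\delta^2=6\delta^2\le\eta^2 .$$

The reward bound is part 3 of Theorem 1. ∎

### A.6 Proof of Theorem 3

Under a stationary joint rule, from the second slot on, $a$ and $w$ are independent samples from the same product distribution.

**Part (a).** The function $\lambda$ is invariant under the signed permutations that fix $q$. The solution of (1) therefore has the form $x(t)\,q/\sqrt n$, where $\dot x=\ell_n'(x)$ and $\ell_n(x)=\lambda(xq/\sqrt n)$.

At this parameter, $\mathbb Ea_i=q_i\tanh\big(x/(2\sqrt n)\big)$. By the central limit theorem, the pair $(\langle q,a\rangle,\langle a,w\rangle)/\sqrt n$ converges in law to $\mathcal N((x/2,0),I)$. With $\Phi$ the standard normal distribution function, it follows that

$$\ell_n(x)\to\ell(x)=2\Phi(x/2)\Phi(3)-1 .$$

By Lemma 2, the derivatives $\ell_n'$ have a common Lipschitz constant. Thus $\ell_n'\to\ell'$ uniformly on $[0,2]$. On this interval $\ell'>0.24$, and $\ell(2)>0.68$.

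For large $n$, we therefore have $\ell_n'\ge1/5$ on $[0,2]$ and $\ell_n(2)\ge2/3$. The solution reaches $x=2$ by time $10$, and $\lambda$ does not decrease along (1).

**Part (b).** Describe a stationary joint rule by its mean vector $y\in[-1,1]^n$, and write $\Lambda(y)$ for its long-run reward. The overlap $\langle a,w\rangle$ has mean $|y|^2$ and variance at most $n$. If $|y|^2\ge6\sqrt n$, Chebyshev's inequality bounds the probability of success by $1/9$, so $\Lambda(y)<0$.

If $|y|^2<6\sqrt n$ and $n\ge144$, then $\langle q,a\rangle$ has variance $n-|y|^2\ge n/2$. The Berry–Esseen theorem gives

$$\Lambda(y)\le2\Pr\{\langle q,a\rangle>0\}-1\le\frac{C\,(1+|\langle q,y\rangle|)}{\sqrt n}.$$

Fix the random seed of the algorithm. The states are its own past actions, so its output is determined by the $t$ reward bits. The output thus lies in a set of at most $2^t$ vectors, and this set does not depend on $q$.

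Let $\mathcal Y$ consist of the vectors in this set with $|y|^2<6\sqrt n$. If $\mathcal Y$ is empty, the reward is negative. Otherwise, the maximal inequality for Rademacher sums gives

$$\mathbb E_q\max_{y\in\mathcal Y}|\langle q,y\rangle|\le\big(12\sqrt n\,(t+1)\log2\big)^{1/2}.$$

The expected reward is therefore at most $C\sqrt{t+1}\,n^{-1/4}$. Averaging over the seed completes the proof. ∎
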